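# The Cost of Frozen Image Tokens from a Cluster Center Recovery View

Claude

*Autonomous unpublished manuscript*

## Abstract

The Semantic Token ViT (STViT) of Chang et al. summarizes an image by a few tokens that attend to frozen image tokens. It is supported by a theorem that $K$ well-initialized queries recover the centers of $K$ Gaussian clusters. We replace the Gaussian model by a separation assumption: weighted tokens lie in the unit ball, and each prefers one of $K$ given initial centers by a margin $\Delta$. For attention with affine keys and values, we prove three results. (i) For equal-mass clusters and small $\Delta$, with $K$ and the dimension large enough, every deterministic module needs $K^{\Omega(\Delta^{-2/3})}$ queries to reach error $1/2$, at any depth and with exact arithmetic. (ii) The exponent is tight: in the same regime, one layer of $K^{O(\Delta^{-2/3})}$ exact queries reaches error $1/K$. (iii) If a cluster may have exponentially small mass and $\Delta=\Theta(K^{-3/2})$, then even randomized modules need $2^{\Omega(K)}$ queries on a suitable random image. By contrast, $K$ semantic tokens suffice if the image tokens are updated once, as in STViT's recovery module.

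## 1. Introduction

Token sparsification makes a vision transformer cheaper by shortening its token sequence. STViT [1] does this with a semantic token generation module (STGM), whose outputs are interpreted as cluster centers. The semantic tokens supply the queries. The image tokens supply the keys and values, and they stay frozen throughout the module.

Chang et al. justify this design for $K$ isotropic Gaussian clusters in $\mathbb R^d$ with unit-length centers $\mu_i$. They assume initial centers $\hat\mu_i$ with a positive *initialization gap*

$$\Delta_{\rm init}=\min_{i\ne j}\langle\hat\mu_i,\mu_i-\mu_j\rangle .$$

For large $d$ and enough samples, their theorem gives cosine error $O(\log(Kd)/(d\Delta_{\rm init}))$ after one attention step.

Image features need not be Gaussian, so we ask how far this guarantee extends. We consider a favorable case, in which the initial centers already assign every token to its cluster with margin $\Delta$. All that remains is to average each cluster, which is one step of Lloyd's algorithm.

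With frozen image tokens, this step is expensive. For equal-mass clusters and small $\Delta$, the optimal number of queries for a deterministic module is

$$K^{\Theta(\Delta^{-2/3})},$$

provided that $K\ge 2^{C\Delta^{-2/3}}$ and $d\ge C\Delta^{-2/3}\log K$. The lower bound counts queries over all layers and heads, and it holds even when $\Delta_{\rm init}\ge1/32$. The upper bound uses one layer. In this regime, a deeper STGM can therefore improve only the constant in the exponent.

The obstacle is removed by another component of [1]. The recovery module, introduced there to restore spatial resolution, lets image tokens attend to semantic tokens. One such update brings the cost down to $K$ semantic tokens.

## 2. Related work

**Clustering by attention.** Besides [1], attention has been analyzed on Gaussian mixtures in [2, 3]. Slot Attention [4] normalizes over slots instead of inputs, and Joy et al. [5] compare the dynamics of the two normalizations. Closest to our problem, Clarkson et al. [6] and Park et al. [7] implement Lloyd's algorithm by writing cluster labels into the input tokens. Our Proposition 4 is a finite-temperature form of their construction. Our contribution is to determine the cost of omitting the write.

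**Lower bounds.** Communication arguments give finite-precision lower bounds for attention [8], including attention with frozen keys and values [9]. Splitting the tokens between two parties cannot give our bound, because the parties can exchange $K$ partial sums. We instead split the coordinates of each token and bound a matrix rank.

Forster [10] proved that every matrix with the Hadamard sign pattern has high rank. We need a related statement for mean error and unbounded entries. We derive it from the leverage-score reweighting of Cohen et al. [11]. Perturbing an input inside the kernel of the measurements is standard in information-based complexity [12]. Our treatment of adaptive Gaussian measurements follows the approach of [13].

**Approximation with a margin.** Random projections and polynomials have been used to represent intersections of halfspaces with a margin [14, 15]. Our upper bound uses Barron's sampling method [16] and the Gaussian identity behind positive random features [17]. Smoothing at the scale of the margin gives the exponent $\Delta^{-2}$. We reach $\Delta^{-2/3}$ by combining much coarser smoothing with an exact selection formula.

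## 3. Method

Section 3.1 defines the model. Sections 3.2 and 3.3 describe the two constructions, which are analyzed in the Appendix.

### 3.1. Frozen modules

**Images.** Given unit vectors $\hat\mu_1,\dots,\hat\mu_K\in\mathbb R^d$ and $0<\Delta\le1$, define the scores $s_j(x)=\langle\hat\mu_j,x\rangle$ and the cells

$$D_i=\{x:\ |x|\le1,\ \ s_i(x)\ge s_j(x)+\Delta\ \text{ for all }j\ne i\}.$$

An *image* is a finitely supported probability measure $\nu$ on $\bigcup_iD_i$ that gives every cell positive mass. It is *balanced* if every cell has mass $1/K$. Its cluster centers are $\mu_i=\mathbb E_\nu[x\mid x\in D_i]$.

**Reads.** A *read* with query $q\in\mathbb R^d$ returns the exact value of

$$\mathbb E_\nu\big[e^{\langle q,x\rangle}(1,x)\big]\in\mathbb R^{1+d}.$$

This is equivalent to the softmax attention output together with its normalizer. The normalizer can itself be obtained from the attention weight on one additional known key.

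A *frozen module* receives the initial centers, makes at most $M$ reads, and outputs $\mu_1',\dots,\mu_K'$. Each query and output may be any measurable function of the information received so far. The *error* is $\max_i|\mu_i'-\mu_i|$.

**Relation to the STGM.** When keys and values are affine in the image tokens, each semantic token makes one read per head and layer. All processing of semantic tokens is free in our model. This includes feed-forward networks, global cluster centers, and the concatenated keys in Eq. (2) of [1]. As in the theorem of [1], the image tokens and the initial centers are taken as given.

### 3.2. Hard images

A token encodes $T$ pairs $(a_t,b_t)$ of binary vectors in orthogonal blocks. Each vector takes $Q$ possible values. The token belongs to a target cluster exactly when all $T$ inner products are even.

Every odd pair has its own initial center, so $K$ is of order $TQ^2$. Each block has length of order $T^{-1/2}$, and breaking ties among the blocks costs another factor $T$. Thus $\Delta\asymp T^{-3/2}$.

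Each attention weight has rank one as a matrix indexed by $(a,b)$. Approximating the indicator of the target cluster requires rank $Q^{\Omega(T)}$, which is $K^{\Omega(\Delta^{-2/3})}$.

### 3.3. A matching module

We approximate the indicator of each cell by a sum of exponentials. A *gate* locates the highest score within a window of width $O(\rho)$, using $K^{O(1/\rho^2)}$ terms. A *selector* scans this window in steps of $\Delta/2$, using $K^{O(\rho/\Delta)}$ terms. The two costs balance at $\rho=\Delta^{1/3}$.

The selector can be very large when the highest score lies above its window, so an ordinary Gaussian tail does not suppress it enough. Our gate tests two opposite perturbations of the token. By convexity, it vanishes exactly above the window.

## 4. Results

Throughout, $c,C,\Delta_0>0$ and all implicit constants are absolute.

### 4.1. Balanced clusters

**Theorem 1.** *Let $\Delta\le\Delta_0$, $K\ge2^{C\Delta^{-2/3}}$ and $d\ge C\Delta^{-2/3}\log K$. Every deterministic frozen module with error at most $1/2$ on all balanced images has*

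$$M\ge K^{c\Delta^{-2/3}}.$$

*This remains true for images with unit-length tokens and $\Delta_{\rm init}\ge1/32$.*

**Theorem 2.** *Let $K\ge\max\{2,1/\Delta\}$, and let $d$ be arbitrary. Some deterministic frozen module has error at most $1/K$ on all balanced images, with*

$$M\le K^{C\Delta^{-2/3}}.$$

*Its queries depend only on the initial centers, and its outputs are linear in the reads.*

### 4.2. Small clusters

When a cluster may be small, the lower bound extends to random images and randomized modules.

**Theorem 3.** *For infinitely many $K$, with $d=O(K)$ and $\Delta=\Theta(K^{-3/2})$, there are fixed initial centers and a distribution over images with the following properties.*

- *Every cluster has mass at least $2^{-CK}$.*
- *Every randomized frozen module that attains error at most $1/2$ with probability at least $2/3$ has $M\ge2^{cK}$.*

### 4.3. Ablation study

**Updating the image tokens.** One update removes both lower bounds.

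**Proposition 4.** *Suppose every cluster has mass at least $\nu_{\min}$, and let $0<\varepsilon<1$. One recovery layer writing to $d$ spare channels, followed by one STGM attention layer, attains error $\varepsilon$ with $K$ semantic tokens. All logits are $O(\Delta^{-2}\log(2K/(\nu_{\min}\varepsilon)))$.*

**Separating only one cluster.** The exponent $2/3$ depends on having a margin between all clusters.

**Proposition 5.** *Suppose only $\mu_1$ is wanted and $\nu(D_1)=1/K$. Assume only that every token outside $D_1$ lies in the unit ball and satisfies $\max_js_j(x)\ge s_1(x)+\Delta$. For $\Delta\le\Delta_0$, $K\ge2^{C\Delta^{-2}}$ and $d\ge C\Delta^{-2}\log K$, the optimal deterministic number of reads for error $1/2$ is $K^{\Theta(\Delta^{-2})}$.*

**Unweighted tokens.** Theorem 1 also holds for images of equally weighted tokens, with repetitions allowed, in either of two cases (Appendix A.7).

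- The output is continuous in the token masses, and the module must work for arbitrarily large images.
- The module must tolerate error $\tau\in(0,1)$ in attention outputs and log-normalizers. Here images with $K^{O(\Delta^{-2/3})}/\tau$ tokens suffice.

## 5. Conclusion

The guarantee of one semantic token per cluster does not extend from Gaussian clusters to clusters with a margin. For deterministic frozen modules on balanced images, in the regime of Theorem 1, the true cost is $K^{\Theta(\Delta^{-2/3})}$. One recovery layer reduces it to $K$ semantic tokens.

These results are asymptotic and do not predict accuracy at the sizes tested in [1]. Theorem 2 relies on exact reads and large coefficients. We leave open randomized modules on balanced images, as well as keys that are nonlinear in the tokens.

## Appendix

### A.1. Low-rank functions and the Hadamard matrix

Averages and $L^2$ norms on finite sets use the uniform probability measure. The first lemma is the reweighting of [11], with a proof for completeness.

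**Lemma 6.** *Let $U$ be a space of functions on a finite set $A$, with $\dim U\le r$, and let $0<\kappa<1$. There is $\pi:A\to[0,1]$, equal to $1$ on at least a $1-\kappa$ fraction of $A$, such that*

$$\|\pi u\|_\infty^2\le(r/\kappa)\|\pi u\|_2^2\qquad\text{for all }u\in U.$$

*Proof.* Write the members of $U$ as $a\mapsto\langle v,y_a\rangle$ with $v,y_a\in\mathbb R^r$. For $\epsilon>0$ and $z\in[0,1]^A$, put

$$\Sigma=\epsilon I+\mathbb E_a[z_ay_ay_a^\top],\qquad \ell_a=z_ay_a^\top\Sigma^{-1}y_a.$$

Maximize $\sum_az_a$ over the nonempty compact set on which all $\ell_a\le r/\kappa$. Increasing $z_a$ does not increase any other $\ell_{a'}$. Hence, at the maximum, $z_a<1$ implies $\ell_a=r/\kappa$. Since $\mathbb E\ell_a\le r$, this occurs on at most a $\kappa$ fraction of $A$.

Cauchy–Schwarz gives $z_a\langle v,y_a\rangle^2\le(r/\kappa)\,v^\top\Sigma v$. Let $\epsilon\to0$ along a subsequence on which $z$ converges and the set $\{z=1\}$ is constant. Take $\pi=\sqrt z$ in the limit. ∎

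Now let $Q=2^\ell\ge256$, $T\ge1$, $A=(\mathbb F_2^\ell)^T$ and $N=|A|=Q^T$. On $A\times A$, define

$$H(a,b)=(-1)^{\sum_ta_t\cdot b_t},\qquad \|f\|_-=\mathbb E\big[|f|\,\mathbf 1_{H=-1}\big].$$

**Lemma 7.** *Let $U,V$ be spaces of functions on $A$, each of dimension at most $r$, where $1\le r\le Q^{T/10}/128$. There is a set $W\subseteq A\times A$ of measure at least $1-2^{-T}/20$ such that every $f\in U\otimes V$ satisfies*

$$\max_W|f|\le\sqrt N\,\|f\|_-,\qquad \big|\mathbb E[Hf\mathbf 1_W]\big|\le\tfrac1{20}\|f\|_-.$$

*Proof.* Put $\kappa=2^{-T}/40$ and $B=r/\kappa$. Since $4^T\le Q^{T/4}$, the bound on $r$ gives

$$80\sqrt r\,B^2\le\sqrt N.\tag{1}$$

The operator norm of $H$ is $\sqrt N$. Bounding the nuclear norm by the Frobenius norm therefore gives, for every matrix $g$,

$$|\mathbb E[Hg]|\le\sqrt{\operatorname{rank}(g)/N}\;\|g\|_2.\tag{2}$$

Take $\pi,\pi'$ from Lemma 6 for $U,V$, and set $W=\{\pi=1\}\times\{\pi'=1\}$. Let $\tilde f(a,b)=\pi(a)\pi'(b)f(a,b)$. Applying Lemma 6 in each variable gives $\|\tilde f\|_\infty\le B\|\tilde f\|_2$.

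The entrywise square $\tilde f^2$ has rank at most $r^2$ and $L^2$ norm at most $B\|\tilde f\|_2^2$. By (1) and (2), $|\mathbb E[H\tilde f^2]|\le\frac12\|\tilde f\|_2^2$. Hence

$$\tfrac12\|\tilde f\|_2^2\le\mathbb E[(1-H)\tilde f^2]\le2\|\tilde f\|_\infty\|f\|_-\le2B\|\tilde f\|_2\|f\|_-.$$

It follows that $\max_W|f|\le\|\tilde f\|_\infty\le4B^2\|f\|_-$, which gives the first claim by (1).

Since $W$ is a rectangle, $f\mathbf 1_W$ has rank at most $r$. By (2), $|\mathbb E[Hf\mathbf 1_W]|\le4B^2\sqrt{r/N}\,\|f\|_-$, and (1) gives the second claim. ∎

### A.2. The hard tokens

**Tokens.** Take orthonormal vectors $e_0,e_1,e_2,e_3$ and $2T$ further orthogonal blocks of dimension $O(\ell)$. The total dimension is $d_0=O(T\ell)$. In each block, choose $Q$ unit vectors with pairwise inner products at most $1/2$. Normalized random sign vectors show that this is possible.

Denote the vectors in the $t$-th pair of blocks by $u_t(\alpha)$ and $v_t(\beta)$, for $\alpha,\beta\in\mathbb F_2^\ell$. Put

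$$w_t(\alpha,\beta)=\frac{u_t(\alpha)+v_t(\beta)}{\sqrt2},\qquad\eta=\frac1{2\sqrt T},\qquad\Delta_T=\frac\eta{16T}=\frac1{32T^{3/2}}.$$

Distinct vectors $w_t(\alpha,\beta)$ have inner product at most $3/4$. The *hard tokens* are the unit vectors

$$x^\pm(a,b)=\tfrac12e_0+\eta\sum_{t=1}^Tw_t(a_t,b_t)\pm\tfrac1{\sqrt2}e_1.$$

**Initial centers.** Give the target cluster the index $0$. There is one further center for each $(t,\alpha,\beta)$ with $\alpha\cdot\beta=1$:

$$\hat\mu_0=\left(\tfrac14+\eta\right)e_0+c_0e_2,\qquad\hat\mu_{t,\alpha,\beta}=\tfrac12w_t(\alpha,\beta)+\left(\tfrac14+\tfrac{\eta t}{8T}\right)e_0+c_te_3.$$

The coefficients $c_0,c_t\ge0$ make these unit vectors. There are $K_0=1+TQ(Q-1)/2\le TQ^2$ centers. Their squared distances are at least $1/8$, so their inner products are at most $15/16$. In particular, $\hat\mu_j\in D_j$ whenever $\Delta\le\Delta_T$.

**Cells.** Put $s_*=1/8+\eta/2$. A hard token $x^\pm(a,b)$ has the following scores.

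| Initial center | Score |
|---|---|
| $\hat\mu_0$ | $s_*$ |
| $\hat\mu_{t,\alpha,\beta}$ with $(\alpha,\beta)=(a_t,b_t)$ | $s_*+t\Delta_T$ |
| $\hat\mu_{t,\alpha,\beta}$ with $(\alpha,\beta)\ne(a_t,b_t)$ | at most $s_*-\eta/16$ |

For $\Delta\le\Delta_T$, the token therefore lies in $D_0$ exactly when $(a,b)$ belongs to

$$I=\{(a,b):a_t\cdot b_t=0\text{ for all }t\}.$$

Otherwise it lies in the cell $(t,a_t,b_t)$, where $t$ is the last index with $a_t\cdot b_t=1$. The set $I$ has measure $p\ge2^{-T}$, and $H=1$ on $I$. Every other cell receives at most a $Q^{-2}$ fraction of the pairs $(a,b)$.

**Rank of the reads.** Write $x^\pm(a,b)=\xi(a)+\xi'(b)+x_0^\pm$, where $x_0^\pm$ is constant. Given $M$ queries, let $U$ be spanned by the functions $e^{\langle q,\xi(a)\rangle}L(\xi(a))$, where $q$ is a query and $L$ is affine. Define $V$ in the same way from $\xi'$.

Both spaces have dimension at most $M(d_0+1)$. For either sign, every coordinate of $e^{\langle q,x\rangle}(1,x)$ at $x=x^\pm(a,b)$ belongs to $U\otimes V$.

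### A.3. Proof of Theorem 1

Let $T=\lfloor(32\Delta)^{-2/3}\rfloor$, so that $\Delta\le\Delta_T$. Let $Q$ be the largest power of two with $TQ^2\le K$. For suitable $\Delta_0$ and $C$, we have $T\ge80$ and $Q\ge K^{1/4}\ge\max\{256,2^T\}$.

Add $K-K_0$ unit initial centers in a new orthogonal block of dimension $O(\log K)$, with pairwise inner products at most $1/2$. They score zero on the hard tokens, so the assignments above are unchanged. The total dimension is $O(T\log K)$.

**A family of images.** For $h:A\times A\to[-1,1]$, give $x^\pm(a,b)$ the mass

$$\frac{1\pm0.9\,h(a,b)}{2K|I|}.$$

Cell $0$ then has mass $1/K$. The mass of every other cell is independent of $h$ and at most $1/(KpQ^2)\le1/(256K)$. Raise it to $1/K$ by adding an atom at that cell's initial center. This defines a balanced image $\nu_h$ with unit-length tokens.

**The initialization gap.** For $j\ne0$, at least $255/256$ of cluster $j$ sits at $\hat\mu_j$, and

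$$\langle\hat\mu_0,\hat\mu_j\rangle\le\tfrac5{16}\left(\tfrac14+\eta\right)\le s_*-\tfrac3{64}.$$

Thus $\langle\hat\mu_0,\mu_0-\mu_j\rangle\ge1/32$. For $i\ne0$ and $j\ne i$, we have $\langle\hat\mu_i,\mu_i\rangle\ge255/256$ and $\langle\hat\mu_i,\mu_j\rangle\le15/16$. Hence every $\nu_h$ has $\Delta_{\rm init}\ge1/32$.

**Two indistinguishable images.** Run the module on $\nu_0$, and form $U,V$ from its queries. Suppose that $M(d_0+1)\le Q^{T/10}/128$. We claim that

$$\mathbb E|\mathbf 1_I-f|\ge0.9p\qquad\text{for all }f\in U\otimes V.\tag{3}$$

We may assume that the left side is at most $p$. Since $H=1$ on $I$, this implies $\|f\|_-\le p$. Lemma 7 then gives

$$\mathbb E|\mathbf 1_I-f|\ge\mathbb E[H(\mathbf 1_I-f)\mathbf 1_W]\ge p-\frac{2^{-T}}{20}-\frac p{20}\ge0.9p.$$

By (3) and $L^1$–$L^\infty$ duality, some $h$ with $|h|\le1$ is orthogonal to $U\otimes V$ and satisfies $\mathbb E[h\mid I]\ge0.9$.

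Every query made on $\nu_0$ has the same answer on $\nu_h$ and on $\nu_{-h}$. By induction over the reads, the module makes the same queries and gives the same output on all three images.

However, the target centers of $\nu_{\pm h}$ have $e_1$-coordinates $\pm0.9\,\mathbb E[h\mid I]/\sqrt2$. The error on one of these images is therefore at least $0.81/\sqrt2>0.57$. Consequently, error $1/2$ requires

$$M>\frac{Q^{T/10}}{128(d_0+1)}\ge K^{T/40-1}\ge K^{T/80}.\qquad∎$$

### A.4. Gates

An *exponential sum of size $n$* is a function $\sum_{k\le n}c_ke^{\langle q_k,x\rangle}$ with real coefficients. Sizes add under sums and multiply under products.

**Lemma 8.** *Let $f(x)=\mathbb E\,h(\langle v,x\rangle)$, where the unit vector $v$ and the function $h:[-1,1]\to\mathbb R$ are random. Suppose that $|h(0)|$ and the Lipschitz constant of $h$ are at most $L$, where $\mathbb EL^2\le B^2$. For $0<\varepsilon\le B$, some exponential sum of size $O((B/\varepsilon)^4)$ is within $\varepsilon$ of $f$ on the unit ball.*

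*Proof.* Draw $n$ independent copies $(h_k,v_k,L_k)$. We use the contraction inequality [18, Theorem 4.12]: applying 1-Lipschitz functions that vanish at zero, coordinate by coordinate, at most doubles the expected supremum of an absolute Rademacher sum. With symmetrization and independent signs $\epsilon_k$, it gives

$$\mathbb E\sup_{|x|\le1}\Big|\frac1n\sum_kh_k(\langle v_k,x\rangle)-f(x)\Big|\le\frac{2B}{\sqrt n}+\frac4n\,\mathbb E\Big|\sum_k\epsilon_kL_kv_k\Big|\le\frac{6B}{\sqrt n}.$$

By Markov's inequality, some sample has deviation at most $18B/\sqrt n$ and $\frac1n\sum_kL_k\le3B$.

The function $z\mapsto h_k(\log z)$ is $eL_k$-Lipschitz on $[1/e,e]$, so its Bernstein polynomial of degree $n$ has error $O(L_k/\sqrt n)$. Substituting $z=e^{\langle v_k,x\rangle}$ gives an exponential sum of size $n+1$. Take $n=O(B^2/\varepsilon^2)$. ∎

Let $K\ge2$, $d\le K$ and $0<\rho\le1$. Let $m$ be a maximum of at most $K$ linear forms of norm at most one. Let $\theta_t$ equal $1$ on $(-\infty,t-\rho/2]$, equal $0$ on $[t,\infty)$, and be linear in between. With $\sigma^2=\rho^2/(40\log K)$ and $g\sim\mathcal N(0,I_d)$, define

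$$G_t(x)=\mathbb E\big[\theta_t(m(x+\sigma g))\,\theta_t(m(x-\sigma g))\big].$$

**Lemma 9.** *The gate $G_t$ takes values in $[0,1]$ and is nondecreasing in $t$. Moreover:*

*(a) If $m(x)\ge t$, then $G_t(x)=0$.*

*(b) If $m(x)\le t-\rho$, then $G_t(x)\ge1-2K^{-4}$.*

*(c) For $0<\varepsilon<1$, some exponential sum of size $(K^{1/\rho^2}/\varepsilon)^{O(1)}$ is within $\varepsilon$ of $G_t$ on the unit ball.*

*Proof.* The range and monotonicity are immediate. By convexity, one of $m(x\pm\sigma g)$ is at least $m(x)$, which proves (a).

For (b), all the linear forms have absolute value at most $\rho/2$ at $\sigma g$, except with probability at most $2Ke^{-\rho^2/(8\sigma^2)}=2K^{-4}$.

For (c), let $\gamma$ be the square root of the density of $\mathcal N(0,\sigma^2I_d)$, and put $\psi=(\theta_t\circ m)\gamma$. Since $\gamma(x+y)\gamma(x-y)=e^{-|x|^2/(2\sigma^2)}\gamma(y)^2$, we have

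$$G_t(x)=e^{|x|^2/(2\sigma^2)}\,(\psi*\psi)(2x).\tag{4}$$

Here $\|\psi\|_2\le1$ and $\|\nabla\psi\|_2\le2/\rho+\sqrt d/(2\sigma)$, with norms taken in $L^2(\mathbb R^d)$. Using the unitary Fourier transform,

$$(\psi*\psi)(2x)=\int|\hat\psi(\zeta)|^2\cos\big(2\langle\zeta,x\rangle+2\arg\hat\psi(\zeta)\big)\,d\zeta.$$

By Plancherel's theorem, the measure $|\hat\psi|^2d\zeta$ has mass at most one and second moment $\|\nabla\psi\|_2^2$. Assigning the missing mass to the zero function, we can apply Lemma 8 with $B=1+2\|\nabla\psi\|_2$.

The other factor in (4) equals $\mathbb Ee^{\langle g,x\rangle/\sigma}$. Capping the integrand at $\Lambda\ge1$ changes this by at most $\mathbb Ee^{2\langle g,x\rangle/\sigma}/\Lambda\le e^{2/\sigma^2}/\Lambda$. Lemma 8 applies to the capped function with $B=1+\Lambda\sqrt d/\sigma$.

Both factors are bounded on the unit ball by $e^{1/\sigma^2}=K^{40/\rho^2}$. Approximating each to accuracy $\varepsilon K^{-40/\rho^2}/3$ and multiplying proves (c). ∎

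### A.5. Proof of Theorem 2

It suffices to construct exponential sums $F_i$ of size $K^{O(\Delta^{-2/3})}$ such that

$$|F_i-\mathbf 1_{D_i}|\le K^{-2}\quad\text{on }\textstyle\bigcup_jD_j.\tag{5}$$

Then $\mu_i'=K\,\mathbb E_\nu[F_i(x)x]$ is linear in the corresponding reads and has error at most $1/K$.

Projection onto the span of the initial centers maps each cell into itself. In proving (5), we may therefore assume $d\le K$. Put

$$m=\max_js_j,\qquad\rho=\Delta^{1/3},\qquad J=\lceil4\rho/\Delta\rceil+1=\Theta(\Delta^{-2/3}).$$

**Selectors.** For a given $t$, put $u_l=t-l\Delta/2$. For $1\le l\le J$, let $b_l:[-1,1]\to[0,1]$ equal $0$ for $u\le u_l$ and $1$ for $u\ge u_{l-1}$. Its values in between are chosen below. Define

$$n_l(x)=\sum_jb_l(s_j(x)),\qquad P_{i,t}(x)=\sum_{l=1}^Jb_l(s_i(x))\prod_{l'<l}\big(1-n_{l'}(x)\big).$$

We claim that, for $x\in D_j$ with $m(x)\le t$,

$$0\le P_{i,t}(x)\le\mathbf 1_{i=j},\qquad\text{and}\qquad P_{i,t}(x)=\mathbf 1_{i=j}\ \text{ if }m(x)>t-2\rho.\tag{6}$$

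If $m(x)\le u_J$, every term vanishes. Otherwise choose $l$ with $u_l<m(x)\le u_{l-1}$. The functions $b_{l'}$ with $l'<l$ vanish at every score. Every score except $s_j(x)$ is at most $u_{l+1}$, so it contributes at neither level $l$ nor level $l+1$.

If $l=J$, the sum is $\mathbf 1_{i=j}\,b_J(m(x))$. If $l<J$, then $n_l(x)=b_l(m(x))$ and $n_{l+1}(x)=1$. Terms $l$ and $l+1$ then add up to $\mathbf 1_{i=j}$, and all later terms vanish. Since $t-2\rho\ge u_{J-1}$, this proves (6).

**Combining gates and selectors.** Let $t_k=-1+k\rho$, from $k=0$ up to the first value with $t_k\ge1+\rho$. Define

$$\Phi_i=\sum_{k\ge1}(G_{t_k}-G_{t_{k-1}})P_{i,t_k}.$$

Fix $x\in D_j$. The coefficients $G_{t_k}(x)-G_{t_{k-1}}(x)$ are nonnegative and sum to at most one. By Lemma 9(a), $G_{t_0}(x)=0$, and the coefficients with $t_k\le m(x)$ vanish.

Let $k^*$ be the first index with $t_{k^*}\ge m(x)+\rho$. Then $t_{k^*}<m(x)+2\rho$. By (6), every remaining selector with $k\le k^*$ equals $\mathbf 1_{i=j}$. Their coefficients sum to $G_{t_{k^*}}(x)\ge1-2K^{-4}$. The selectors with $k>k^*$ lie between $0$ and $\mathbf 1_{i=j}$. Thus

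$$|\Phi_i(x)-\mathbf 1_{i=j}|\le2K^{-4}\le K^{-2}/2.$$

**Counting exponentials.** Let $\varepsilon=K^{-C'J}$ for a large constant $C'$, and let $\bar u_l=(u_l+u_{l-1})/2$. The function

$$\tilde b_l(u)=\Pr\big[\operatorname{Bin}(n,e^{u-1})\ge ne^{\bar u_l-1}\big],\qquad u\in[-1,1],$$

is a polynomial of degree at most $n$ in $e^u$, with values in $[0,1]$. Choose $b_l=\tilde b_l$ on $(u_l,u_{l-1})$.

Outside that interval, $|e^{u-1}-e^{\bar u_l-1}|=\Omega(\Delta)$. Hoeffding's inequality gives $|b_l-\tilde b_l|\le\varepsilon$ for some $n=O(\Delta^{-2}J\log K)=K^{O(1)}$.

Replacing $b_l$ by $\tilde b_l$ turns each selector into an exponential sum of size at most $J(K(n+1)+1)^J=K^{O(J)}$. By Lemma 9(c), each gate has an $\varepsilon$-approximation of size $K^{O(J)}$.

The function $\Phi_i$ is a sum of $O(J/\rho)$ products. Each product has at most $J+1$ factors, all bounded by $K+1$. The replacements therefore change $\Phi_i$ by at most $K^{O(J)}\varepsilon$, where the implicit constant does not depend on $C'$. For large $C'$, this is at most $K^{-2}/2$, which proves (5). ∎

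### A.6. Proof of Theorem 3

Use Appendix A.2 with $Q=256$, $K=K_0=\Theta(T)$ and $\Delta=\Delta_T$.

**The random image.** Let $\mathcal B=\{x^\pm(a,b):(a,b)\notin I\}$. Choose $z\in I$ and a sign $s$ uniformly and independently, and put $x^*=x^s(z)$. With independent standard Gaussians $g_x$, define

$$\tilde\nu=\sum_{x\in\mathcal B}(N+g_x)\delta_x+\omega\,\delta_{x^*},\qquad\omega=\frac1{10\sqrt N}.$$

The event $\mathcal E$ that all $|g_x|\le N/2$ has probability at least $1-4N^2e^{-N^2/8}>0.99$. Our random image is $\tilde\nu$, conditioned on $\mathcal E$ and normalized. Every cell other than $D_0$ meets $\mathcal B$, so each cluster has mass at least $\omega/(4N^3)=2^{-O(K)}$. Moreover, $\mu_0=x^*$, so error at most $1/2$ implies that $\langle\mu_0',e_1\rangle$ has sign $s$.

We analyze the unconditioned measure, letting the module act arbitrarily on invalid answers. We give it unnormalized reads and one extra read at $q=0$, from which it can recover normalized reads. Fix its random coins, and suppose that $(M+1)(d_0+1)\le Q^{T/10}/128$. We compare its run with the *null run*, in which $\omega=0$.

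**Stopping.** Put $\|f\|_{\mathcal B}^2=\sum_{x\in\mathcal B}f(x)^2$. Given $x^*$, stop either run just before any read that would violate

$$|f(x^*)|\le\sqrt N\,\|f\|_{\mathcal B}\quad\text{for all }f\in\mathcal F,\tag{7}$$

where $\mathcal F$ is spanned by the coordinates of $e^{\langle q,x\rangle}(1,x)$ over the queries made.

The unstopped null run is independent of $x^*$, and so is the set $W$ that Lemma 7 assigns to its queries. If $z\in W$, then (7) holds throughout, because $H(a,b)=-1$ implies $x^s(a,b)\in\mathcal B$. The null run is therefore stopped with probability at most $2^{-T}/(20p)\le1/20$.

**Comparing the stopped runs.** Fix $x^*$. Apply Gram–Schmidt to the coordinate functions in the order they are read, using $\|\cdot\|_{\mathcal B}$. A residual of norm zero vanishes at $x^*$ by (7), so it provides no new information.

Call the other normalized residuals $f_1,f_2,\dots$. Given the past, $\int f_j\,d\tilde\nu$ is Gaussian with variance one in both runs, and the two means differ by $\omega f_j(x^*)$. Applying (7) to $\sum_jf_j(x^*)f_j$ gives $\sum_jf_j(x^*)^2\le N$.

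By the chain rule, the Kullback–Leibler divergence between the stopped runs is at most $\omega^2N/2=1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$.

The full runs can thus be coupled to agree with probability at least $0.9$. The null run guesses $s$ with probability at most $1/2$. Conditioned on $\mathcal E$, the module therefore succeeds with probability at most $0.6/0.99<2/3$. Success with probability $2/3$ requires $M+1\ge2^{0.8T}/O(T)$, which is $2^{\Omega(K)}$ for large $T$. ∎

### A.7. Proofs for the ablation study

**Proposition 4.** The recovery layer writes

$$y(x)=\frac{\sum_je^{\lambda s_j(x)}\hat\mu_j}{\sum_je^{\lambda s_j(x)}}$$

to the spare channels. For $x\in D_j$, we have $|y(x)-\hat\mu_j|\le2Ke^{-\lambda\Delta}$. The next layer uses queries $\lambda'\hat\mu_i$, keys $y(x)$ and values $x$, where

$$\lambda'=2\Delta^{-2}\log\frac4{\nu_{\min}\varepsilon},\qquad\lambda=\Delta^{-1}\log\frac{16K\lambda'}\varepsilon.$$

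Since the cells are nonempty, $|\hat\mu_i-\hat\mu_j|\ge\Delta$ for $i\ne j$. If the key of every token in $D_j$ were exactly $\hat\mu_j$, query $i$ would put weight at most $e^{-\lambda'\Delta^2/2}/\nu_{\min}=\varepsilon/4$ outside $D_i$. Its logits would be constant on $D_i$, so its error would be at most $\varepsilon/2$.

The actual keys change each logit by at most $\varepsilon/8$. This moves the output by at most $e^{\varepsilon/4}-1\le\varepsilon/2$. ∎

**Proposition 5.** For the upper bound, project onto the span of the initial centers. Apply Lemma 9 with $m=\frac12\max_{j\ne1}(s_j-s_1)$, $\rho=\Delta$ and $t=\Delta/2$. This gives an exponential sum of size $K^{O(\Delta^{-2})}$ that is within $K^{-2}$ of $\mathbf 1_{D_1}$ on all admissible tokens. Conclude as after (5).

For the lower bound, replace $\eta t/(8T)$ by $\eta/8$ in Appendix A.2. The target cluster is then separated with margin $\eta/16=1/(32\sqrt T)$. The images and argument of Appendix A.3 apply with $T=\lfloor(32\Delta)^{-2}\rfloor$. ∎

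**Unweighted tokens.** In Appendix A.3, use $k\pm[0.9k\,h(a,b)]$ copies of $x^\pm(a,b)$, where $[\cdot]$ denotes the nearest integer. Pad every other cluster to $2k|I|$ tokens, and do the same for $-h$. Each mass changes by a relative amount of at most $5/k$.

If the output is continuous in the masses, its error on one of the two images still exceeds $1/2$ for large $k$.

For the second case, rounding changes every attention output and log-normalizer by $O(1/k)$, uniformly in the query. For some $k=O(1/\tau)$, the answers for $\nu_0$ are therefore admissible for both rounded images. These images have $2kK|I|=O(K^{T+1}/\tau)$ tokens, and their target centers are more than $1$ apart. ∎
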